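# Large p Small n: What the Generalized Hotelling's T² Can Detect

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which means can be detected by the generalized Hotelling's $T^2$, in which the sample covariance $S$ is inverted in the Moore–Penrose sense. The data are Gaussian, with arbitrary covariance and finite or infinite dimension $p\ge n-1$. One explicit index decides whether all tests based on $(T^2,S)$ are asymptotically powerless, and whether some such test has vanishing errors. For a fixed covariance of infinite rank, this gives a necessary and sufficient condition for consistency of the exactly calibrated test. The condition fails for every analytic covariance kernel on a compact interval. For every infinite-rank covariance, these tests also miss shifts of size $n^{-1/4}/\log n$ in a principal direction, along a subsequence of sample sizes. When ratios of consecutive eigenvalues tend to zero, we compute the limiting power, including under sign-flip calibration. At level 5%, a shift of one standard deviation is then detected with limiting probability 7.1%.

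**Key words:** Functional data analysis, Moore–Penrose inverse, Detection boundary, Consistency of tests.

## 1 Introduction

When each sample unit is a curve, an image or a long list of measurements, the sample covariance is singular and Hotelling's statistic is undefined. A natural repair is to invert the sample covariance on its image. Secchi et al. (2010) proposed the resulting statistic as a tool for functional data analysis that requires no choice of basis or truncation level.

They also pointed out a limitation: the statistic ignores the kernel of the sample covariance. One might still expect it to detect shifts along the leading principal components efficiently, once a correct critical value is used. This paper shows that the expectation is false. Our lower bounds hold for every critical value computed from the sample covariance, even with knowledge of the true covariance, so no better approximation of the null distribution can overcome them. A fixed critical value attains the resulting detection boundary.

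Section 2 reviews what is known. Section 3 gives the boundary for an arbitrary covariance, and Section 4 applies it to functional data. Proofs are in the Appendix.

## 2 Power of Hotelling's Test: State of the Art

Let $X_1,\dots,X_n$ be a sample from $N(\mu,\Sigma)$ in a real separable Hilbert space of dimension $p\le\infty$. We test $H_0:\mu=0$ with
$$T^2=n\langle \bar X,S^+\bar X\rangle .$$
For $p<n$ this is the classical statistic, whose loss of power as $p/n$ approaches one was quantified by Bai and Saranadasa (1996). For $p\ge n$, Srivastava (2007) treats spherical covariances, as well as limits in which both $n$ and $p$ grow. Secchi et al. (2010, 2013) keep $n$ fixed and reject when
$$\frac{(\operatorname{tr}\Sigma)^2}{(n-1)\operatorname{tr}\Sigma^2}\,T^2>\chi^2_{1-\alpha}(n-1).\tag{1}$$
If the coefficient is unknown, it is estimated from $S$. These limit theorems need regularity assumptions on $\Sigma$ as $p\to\infty$.

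Pini et al. (2018) study the statistic in separable Hilbert spaces, calibrate it by permutations, and state exactness and consistency of the resulting tests. Exactness is not in question here. Theorem 2 below shows, however, that consistency of the one-sample sign-flip test as $n\to\infty$ requires a restriction on the spectrum, even for Gaussian data.

Related random matrices arise in minimum-norm regression. From that literature we borrow the division of the spectrum into large and small eigenvalues (Bartlett et al., 2020) and the effective regularization parameter $\kappa$ (Hastie et al., 2022; Cheng and Montanari, 2024). Mallinar et al. (2022) and Cheng et al. (2024) describe a contrast between polynomial and exponential spectra for prediction risk. The testing problem calls for two-sided estimates of different functionals, which we prove with no regularity assumption on the spectrum.

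## 3 Detection of the Mean of Large p Small n Data

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of the trace-class operator $\Sigma$, let $e_i$ be its eigenvectors, and put $\mu_i=\langle\mu,e_i\rangle$. We take $\Sigma$ injective because $T^2$ ignores any component of $\mu$ in $\ker\Sigma$.

For $p\ge n-1\ge1$, define $\kappa>0$ and $q_i$ by
$$q_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad \sum_i q_i=n-\frac32 .$$
Set $d=\sum_i q_i(1-q_i)$, $s_j=\sum_i q_i^j$, and
$$\Delta(\mu)=\sum_i\frac{\lambda_i\mu_i^2}{(\lambda_i+\kappa)^2},\qquad \sigma=\Big(s_4+\frac{s_2^2}{d}\Big)^{1/2},\qquad \Theta=\frac{n\Delta(\mu)}{\sigma}.$$

The largest attainable excess of power over size is
$$\Pi=\sup_\varphi\big\{E_{\mu,\Sigma}\,\varphi(T^2,S)-E_{0,\Sigma}\,\varphi(T^2,S)\big\}.$$
The supremum is over all measurable $\varphi$ with values in $[0,1]$, which may depend on $\mu$ and $\Sigma$. The *exactly calibrated test* rejects when $T^2$ exceeds its null $(1-\alpha)$-quantile. It is available whenever $\Sigma$ is known up to a scalar.

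**Theorem 1 (Detection Boundary).** *Consider any sequence of problems $(n,p,\Sigma,\mu)$, and assume that in each of them:*

*(i) $X_1,\dots,X_n$ are iid $N(\mu,\Sigma)$, with $\Sigma$ injective;*

*(ii) $1\le n-1\le p\le\infty$.*

*Then*
$$\Pi\to0\iff\Theta\to0,\qquad\qquad \Pi\to1\iff\Theta\to\infty .$$
*If $\Theta\to\infty$, the power of the exactly calibrated test tends to one at every fixed level $\alpha\in(0,1)$.*

The sample size may stay fixed or grow. The lower bound covers test (1), its plug-in version, and parametric bootstrap calibration from $S$. It also applies to confidence regions of the form $\{\mu_0:n\langle\bar X-\mu_0,S^+(\bar X-\mu_0)\rangle\le c(S,\Sigma)\}$. Such a region contains a false value $\mu_0$ with probability at least its coverage minus $\Pi$, evaluated at $\mu-\mu_0$.

Two special cases follow by substitution.

- If $n$ is fixed and $\lambda_1/\operatorname{tr}\Sigma\to0$, then $\lambda_1/\kappa\to0$ and $\Theta\asymp\langle\mu,\Sigma\mu\rangle/\operatorname{tr}\Sigma^2$, with constants depending on $n$.
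- If $\Sigma=I_p$, then $\Theta\asymp|\mu|^2(n/p)^{3/2}\sqrt{p-n+2}$, with universal constants. For $p\ge2n$ the boundary is $|\mu|^2\asymp p/n^{3/2}$. The test based on $|\bar X|^2$ has boundary $\sqrt p/n$, which is smaller by a factor $\sqrt{p/n}$.

## 4 An Application to Functional Data

In this section $p=\infty$, the covariance is fixed, and $n\to\infty$. Write $\|\mu\|_\Sigma^2=\sum_i\mu_i^2/\lambda_i$. A shift of $\delta$ standard deviations along a principal component has $\|\mu\|_\Sigma=\delta$.

**Corollary 1 (Consistency Criterion).** *The following are equivalent:*

*(a) $\sum_i\min(\lambda_i/x,\;x/\lambda_i)\to\infty$ as $x\downarrow0$;*

*(b) at every level in $(0,1)$, the exactly calibrated test is consistent against every $\mu\ne0$;*

*(c) $\Pi\to1$ for at least one $\mu$ with $\|\mu\|_\Sigma<\infty$.*

*All three fail if $\lambda_i=O(e^{-ci})$ for some $c>0$.*

A covariance kernel that is analytic on a neighbourhood of $[0,1]^2$ has exponentially decreasing eigenvalues (Little and Reade, 1984). For such a process, no test based on $(T^2,S)$ has both errors tending to zero against a fixed shift along $e_1$, however large.

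**Corollary 2 (Fourth-Root Barrier).** *Assume that $\mu=\rho_n\mu_*$, where $\rho_n>0$ and $0<\|\mu_*\|_\Sigma<\infty$. Then:*

*(a) for every $\Sigma$, if $\rho_n=O(n^{-1/4}/\log n)$, then $\liminf\Pi=0$;*

*(b) if $\lambda_i\asymp i^{-a}$ with $a>1$, then $\Theta\asymp n^{1/2}\rho_n^2$;*

*(c) if $\lambda_i\asymp\exp(-i^\gamma)$ with $0<\gamma\le1$, then $\Theta\asymp n^{(1-\gamma)/2}\rho_n^2$.*

Thus no infinite-rank covariance allows a detection exponent better than $1/4$ along all sample sizes, and Brownian motion attains $1/4$. The test based on $n|\bar X|^2$ attains $1/2$.

The sign-flip test compares $T^2$ with its values on the $2^n$ samples $(\pm X_1,\dots,\pm X_n)$. It uses more of the data than $(T^2,S)$, so it needs a separate argument.

**Theorem 2 (Limiting Power for Very Smooth Processes).** *Assume that:*

*(i) $X_1,X_2,\dots$ are iid $N(\mu,\Sigma)$, with $p=\infty$ and $\lambda_{i+1}/\lambda_i\to0$;*

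*(ii) $\delta=\|\mu\|_\Sigma<\infty$.*

*Then $T^2/n^2$ converges in law to $(1+\delta^2)/\chi^2(1)$. At level $\alpha\in(0,1)$, both the exactly calibrated test and the sign-flip test have limiting power*
$$P\big[\chi^2(1)\le(1+\delta^2)\chi^2_\alpha(1)\big]\le\alpha\sqrt{1+\delta^2},$$
*where $\chi^2_\alpha(1)$ is the lower $\alpha$-quantile.*

For instance, take $\lambda_i=1/i!$ and $\alpha=0.05$. The limiting power is about $0.071$ against a shift of one standard deviation, and about $0.47$ against a shift of ten.

## Appendix: Proofs

Given $S$, the statistic is a Gaussian quadratic form. Sections A.2 and A.3 find the exact orders of its signal and its noise. The main device is to compare an arbitrary spectrum with averages of simpler ones, for which estimates on rectangular Gaussian matrices are sharp. Sections A.4 and A.5 deduce Theorem 1.

### A.1 Notation and tools

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Hilbert–Schmidt norms, and $C$ for universal constants. The notation $Y\lesssim_P Y'$ means that for every $\varepsilon>0$ there is $L$, depending only on $\varepsilon$, with $P(Y>LY')\le\varepsilon$. We write $\asymp_P$ when this holds in both directions.

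Put $m=n-1$. Then $W=mS$ has the representation $GG'$, where $G$ has $m$ independent $N(0,\Sigma)$ columns and is independent of $\bar X$. In the basis $(e_i)$, the rows of $G$ are $\sqrt{\lambda_i}z_i'$, with $z_i$ iid $N(0,I_m)$. The Gram matrix
$$A=G'G=\sum_i\lambda_iz_iz_i'$$
is almost surely invertible, and $W^+=GA^{-2}G'$.

Call $i$ *heavy* if $q_i\ge1/2$ and *light* otherwise. The heavy indices are $1,\dots,k$, possibly with $k=0$. Split $A=A_h+A_l$ accordingly. Let $Z_h$ have rows $z_1',\dots,z_k'$, and let $\Lambda_h=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Put
$$t=\kappa d,\qquad R=(A+tI)^{-1},\qquad R_h=(A_h+tI)^{-1}.$$

The sums $D_h=\sum_{i\le k}(1-q_i)$ and $D_l=\sum_{i>k}q_i$ satisfy $D_l-D_h=m-k-\frac12$ and $\max(d,\frac12)\le D_h+D_l\le2d$. Hence
$$\tfrac14\le d\le m,\qquad |k-m|\le4d,\qquad \sum_{i\le k}\lambda_i^{-1}\le\frac{4d}\kappa,\qquad\sum_{i>k}\lambda_i\le4t.\tag{2}$$
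The integer $\nu=\lfloor D_h+D_l+\frac12\rfloor$ satisfies
$$\nu\ge\tfrac23d,\qquad k+\lfloor2D_l\rfloor=m+\nu-1,\qquad k-\lfloor2D_h\rfloor=m-\nu.\tag{3}$$

Given summable $\pi_i\in[0,1]$, there is a random set of exactly $\lfloor\sum\pi_i\rfloor$ indices that contains $i$ with probability at most $\pi_i$. To construct it, lay intervals of lengths $\pi_i$ end to end. Select those hit by the first $\lfloor\sum\pi_i\rfloor$ of the points $U,U+1,\dots$, where $U$ is uniform on $(0,1)$ (Madow, 1949).

Independently of the data, draw such a set $J$ of light indices with $\pi_i=2q_i$, and such a set $K$ of heavy indices with $\pi_i=2(1-q_i)$. Then
$$\lambda_i\ge\frac\kappa2P(i\in J)\quad(i>k),\qquad\qquad\frac1{\lambda_i}\ge\frac{P(i\in K)}{2\kappa}\quad(i\le k).\tag{4}$$
We write $E_J$ and $E_K$ for averages over these sets only.

We use five standard facts.

**(F1)** A nonzero, nonnegative polynomial $f$ of degree at most four in a Gaussian vector satisfies $P(f\le\varepsilon Ef)\le C\varepsilon^{1/4}$ (Carbery and Wright, 2001). Thus $f\asymp_PEf$. By truncation, this includes squared norms of Gaussian vectors in a Hilbert space.

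**(F2)** Suppose $Y_j\gtrsim_P1$ uniformly in $j$, with $Y_j\ge0$, and let $w_j$ be probability weights. By Markov's inequality, for every $\varepsilon$ there is $\eta>0$ such that, with probability at least $1-\varepsilon$, the indices with $Y_j\ge\eta$ have total weight at least $1/2$. In particular, $\sum w_jY_j\gtrsim_P1$.

**(F3)** Let $\Gamma$ be an $a\times b$ standard Gaussian matrix, with $r=b-a+1\ge1$. For fixed $u$ we have $|\Gamma^+u|^2\sim|u|^2/\chi^2(r)$. Taking $u$ Gaussian and using (F1) gives $\|\Gamma^+\|_F^2\lesssim_Pa/r$. Moreover, for fixed matrices $B_1,B_2$,
$$P\big(\|\Gamma^+\|>Cx\sqrt b/r\big)\le x^{-r},\qquad E\|B_1\Gamma B_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|.$$
These are the Chen–Dongarra and Chevet–Gordon inequalities (see Halko et al., 2011, Section 10 and Appendix A).

**(F4)** For independent uniform signs $\epsilon_i$, square-summable reals $a_i$ and $h>0$, the Kolmogorov–Rogozin inequality (Rogozin, 1961) gives
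$$P\Big(\Big|\sum\epsilon_ia_i\Big|\le h\Big)\le Ch\Big(\sum\min(a_i^2,h^2)\Big)^{-1/2}.$$

**(F5)** If $B$ is positive and invertible and $L$ is onto, then $y'(LBL')^{-1}y=\min\{u'B^{-1}u:Lu=y\}$.

### A.2 The bottom of the spectrum

**Lemma 1.** *The following hold:*

*(a) $\|A^{-1}\|\lesssim_P1/t$, and $E\|A^{-1}\|^8\le Ct^{-8}$ if $d$ exceeds a universal constant;*

*(b) $E\operatorname{tr}(A_h+LtI)^{-1}\le13/(\kappa\sqrt L)$ for $L\ge1$;*

*(c) $\operatorname{tr}R\gtrsim_P1/\kappa$ and $\operatorname{tr}R^2\gtrsim_P1/(\kappa t)$.*

*Proof.* (a) By (4), $A\succeq E_JA_J$, where $A_J=A_h+\frac\kappa2\sum_{i\in J}z_iz_i'$. Fix $J$. By (2) and (3), $A_J=\Gamma'\Omega\Gamma$. Here $\Gamma$ is standard Gaussian of size $\ell\times m$, with $\ell=m+\nu-1$, and $\Omega$ is diagonal with $\|\Omega^{-1}\|\le2/\kappa$ and $\operatorname{tr}\Omega^{-1}\le Cd/\kappa$.

Write $\Gamma^+=YU'$, where $Y=(\Gamma'\Gamma)^{-1/2}$ and the polar factor $U$ is independent of $Y$. Since $\Gamma^+\Gamma=I$,
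$$\|A_J^{-1}\|^{1/2}\le\|YU'\Omega^{-1/2}\|.$$
Orthogonal invariance gives $E[\Gamma\mid U]=\gamma U$, with $\gamma=m^{-1}E\operatorname{tr}(\Gamma'\Gamma)^{1/2}$. Since $E\operatorname{tr}\Gamma'\Gamma=m\ell$ and $E\operatorname{tr}(\Gamma'\Gamma)^2\le3m\ell^2$, Hölder's inequality gives $\gamma\ge\sqrt{\ell/3}$.

For fixed $Y$, Jensen's inequality therefore allows us to replace $U$ by an independent Gaussian matrix divided by $\gamma$. By (F3),
$$E_U\|YU'\Omega^{-1/2}\|\le\frac{C}{\sqrt{\ell\kappa}}\big(\sqrt d\,\|Y\|+\|Y\|_F\big)\lesssim_Pt^{-1/2}.$$
Now apply (F2) to $\lambda_{\min}(A)\ge E_J\lambda_{\min}(A_J)$.

For large $\nu$, the tail bound in (F3) gives $E\|Y\|^{16}\le C(\ell/\nu^2)^8$. Also $E\|Y\|_F^{16}\le C(m/\nu)^8$, since $\|Y\|_F^2$ is a sum of $m$ variables with law $1/\chi^2(\nu)$. Moments of a Gaussian norm are comparable, so the same argument with sixteenth powers gives $E\|A_J^{-1}\|^8\le Ct^{-8}$. Finally, $\|A^{-1}\|\le E_J\|A_J^{-1}\|$.

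(b) Let $r=\lceil\sqrt L\,d\rceil$, and keep only the first $j=\max\{0,\min(k,m-r-1)\}$ terms of $A_h$. The resulting matrix has $m-j\le9\sqrt L\,d$ zero eigenvalues. By the inverse Wishart mean, the reciprocals of its other eigenvalues have expected sum at most $r^{-1}\sum_{i\le j}\lambda_i^{-1}$. The required expectation is thus at most $9\sqrt L\,d/(Lt)+4d/(\kappa r)$.

(c) Put
$$B_K=tI+A_l+2\kappa\sum_{i\in K}z_iz_i',$$
so that $EB_K\preceq13tI$ for each $K$. Let the columns of $O_K$ be an orthonormal basis of the orthogonal complement of $\{z_i:i\le k,\ i\notin K\}$. By (3) there are $\nu$ columns, and they can be chosen independently of $B_K$. By (F5),
$$u'Ru=\min_v\big\{v'\Lambda_h^{-1}v+(u-Z_h'v)'(A_l+tI)^{-1}(u-Z_h'v)\big\}.$$
Insert (4) and move the minimum inside $E_K$. Minimizing first over the coordinates in $K$, and then over the others, gives
$$R\succeq E_K\big[O_K(O_K'B_KO_K)^{-1}O_K'\big].$$
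For each $K$, the trace of the bracket is at least $\nu^2/\operatorname{tr}(O_K'B_KO_K)\gtrsim_P\nu/t$. So $\operatorname{tr}R\gtrsim_P1/\kappa$ by (F2).

For the last claim, use
$$Lt\operatorname{tr}R^2\ge\operatorname{tr}R-\operatorname{tr}(A+LtI)^{-1}.$$
Given $\varepsilon$, choose $\eta$ with $P(\operatorname{tr}R<2\eta/\kappa)\le\varepsilon$. By (b), some $L=L(\varepsilon)$ makes the subtracted term at most $\eta/\kappa$ with probability at least $1-\varepsilon$. ∎

When $k\ge1$, let $H$ be the heavy $k\times k$ block of $\Sigma^{1/2}(W+tI)^{-1}\Sigma^{1/2}$. For $\theta\in\mathbb R^k$ and $f=\sum_{i\le k}\sqrt{\lambda_i}\theta_ie_i$, (F5) gives
$$\theta'H\theta=\min_u\big\{|u|^2+|f-Gu|^2/t\big\}\ge|RG'f|^2,\tag{5}$$
because the minimizer is $RG'f$. A second application of (F5) shows that
$$H^{-1}=t\Lambda_h^{-1}+Z_h(I+A_l/t)^{-1}Z_h'.\tag{6}$$

**Lemma 2.** *For fixed $\theta$,*
$$\theta'H\theta\lesssim_P|\theta|^2/d,\qquad\|H\|_F^2\lesssim_Pkm/d^3.$$
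*For each integer $r\ge16d$, the sum of all but the $r$ largest eigenvalues of $H$ has expectation at most $10k/r$.*

*Proof.* Define $H_K$ by replacing $t\Lambda_h^{-1}$ in (6) with $\frac d2\operatorname{diag}(1_K)$. By (4), $H^{-1}\succeq E_KH_K^{-1}$.

Fix $K$, and let $\Gamma$ consist of the $m-\nu$ heavy rows $z_i'$ outside $K$. These rows are linearly independent, so $H_K$ is well defined. By (F5),
$$\theta'H_K\theta=\min_{\Gamma u=\theta_{K^c}}\Big\{u'(I+A_l/t)u+\frac2d\sum_{i\in K}(\theta_i-z_i'u)^2\Big\}.$$
Choosing $u=Y\theta_{K^c}$ with $Y=\Gamma^+$ yields
$$H_K\preceq\frac2tY'B_KY\ \oplus\ \frac4dI_K.$$
Here $B_K=tI+\sum\omega_iz_iz_i'$ is independent of $Y$, with $\sum\omega_i\le12t$ and $\max\omega_i\le2\kappa$. Thus (F3) gives $\theta'H_K\theta\lesssim_P|\theta|^2/d$. Gaussian fourth moments give
$$E\big[\|Y'B_KY\|_F^2\mid Y\big]\le Ct^2\big(\|Y\|^2\|Y\|_F^2+\|Y\|_F^4/d\big)\lesssim_Pt^2km/d^3,$$
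where we used $m-\nu\le\min(k,m)$. Since $|K|/d^2\le km/d^3$, both asserted bounds hold for each $H_K$.

By (F2), with high probability either bound holds with a common constant on a family $\mathcal K$ of sets having probability at least $1/2$. Operator convexity of the inverse gives $H\preceq2E_K[H_K\mid K\in\mathcal K]$, which transfers the bound to $H$.

For the last claim, append $r$ independent columns to $G$, keeping $t$ and $k$ unchanged. The new block $\tilde H$ differs from $H$ by rank at most $r$, so the sum in question is at most $\operatorname{tr}\tilde H$. In (5), take $\theta$ to be a coordinate vector and $u=\tilde Z_h^+\theta$. By (2), this gives $E\tilde H_{ii}\le5/(m+r-k-1)\le10/r$. ∎

### A.3 Signal and noise

**Proposition 1.** *For every fixed $\mu$, $\ \langle\mu,W^+\mu\rangle\asymp_P\Delta(\mu)/d$.*

*Proof.* For all $y$,
$$|Ry|\le|A^{-1}y|\le(1+t\|A^{-1}\|)\,|Ry|.\tag{7}$$
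By Lemma 1(a), it suffices to study $b=RG'\mu$.

For the upper bound, split $\mu=\mu_h+\mu_l$. By (5) and Lemma 2,
$$|RG'\mu_h|^2\lesssim_Pd^{-1}\sum_{i\le k}\mu_i^2/\lambda_i\le4\Delta(\mu)/d.$$
Also $R^2\preceq R_h/t$, and $R_h$ is independent of the light rows. Hence
$$E|RG'\mu_l|^2\le t^{-1}E\operatorname{tr}R_h\sum_{i>k}\lambda_i\mu_i^2\le C\Delta(\mu)/d.$$

For the lower bound, put $w_i=\lambda_i\mu_i^2/\{d(\lambda_i+\kappa)^2\}$ and rescale $\mu\neq0$ so that $\sum w_i=1$. Fix $i$ and define
$$R_i=(A-\lambda_iz_iz_i'+tI)^{-1},\qquad y_i=z_i'R_iz_i,\qquad c_i=R_i\sum_{j\ne i}\mu_j\sqrt{\lambda_j}z_j.$$
The Sherman–Morrison formula gives
$$(1+\lambda_iy_i)b=\mu_i\sqrt{\lambda_i}R_iz_i+(1+\lambda_iy_i)c_i-\lambda_i(z_i'c_i)R_iz_i.$$
Given the other rows, this is a quadratic polynomial in $z_i$ whose odd part is the first term. Its conditional mean square is therefore at least $\lambda_i\mu_i^2\operatorname{tr}R_i^2\ge\lambda_i\mu_i^2\operatorname{tr}R^2$. Interlacing gives $y_i\lesssim_P\operatorname{tr}R_i\le\operatorname{tr}R+1/t\lesssim_P1/\kappa$. By (F1) and Lemma 1(c),
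$$|b|^2\gtrsim_Pw_i\quad\text{uniformly in }i.\tag{8}$$

Fix $\varepsilon>0$. If $\max w_i>\varepsilon^2$, then (8) suffices. Otherwise write $b=\sum v_i$, with $v_i=\mu_i\sqrt{\lambda_i}Rz_i$. Let $g\sim N(0,I_m)$ be independent of everything else, and put $a_i=g'v_i$. Applying (8) to the mean $\mu_ie_i$ shows that $a_i^2\gtrsim_Pw_i$. By (F2), for some $\eta=\eta(\varepsilon)>0$,
$$P\Big(\sum_i\min(a_i^2,\varepsilon^2\eta)\ge\eta/2\Big)\ge1-\varepsilon.$$
Changing the signs of the $z_i$ leaves $R$ unchanged, so $g'b$ has the law of $\sum\epsilon_ia_i$. By (F4), $P(|g'b|\le\varepsilon\sqrt\eta)\le C\varepsilon$. Since $|g'b|\lesssim_P|b|$, the lower bound follows. ∎

**Proposition 2.** *The operator $M=\Sigma^{1/2}W^+\Sigma^{1/2}$ satisfies*
$$\operatorname{tr}M\asymp_Ps_2/d,\qquad\|M\|_F\asymp_P\sigma/d.$$

*Proof.* Proposition 1 gives $M_{ii}\gtrsim_Pq_i^2/d$. By (F2), $\operatorname{tr}M\gtrsim_Ps_2/d$ and $\|M\|_F^2\gtrsim_Ps_4/d^2$. For an independent $X\sim N(0,\Sigma)$, (F1) and Proposition 1 give
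$$\operatorname{tr}M\lesssim_P\langle X,W^+X\rangle\lesssim_P\Delta(X)/d.$$
Since $E\Delta(X)=s_2$, the claim about the trace follows.

By (7), we may now replace $M$ with $\Sigma^{1/2}GR^2G'\Sigma^{1/2}$. Let $M_h$ and $M_l$ be the heavy and light diagonal blocks of this positive operator. Its Hilbert–Schmidt norm is at most $\|M_h\|_F+\|M_l\|_F$.

By (5), $M_h\preceq H$. We have $m\le k+4d$ and $k\le\min(4s_2,16s_4)$. Lemma 2 therefore gives $\|M_h\|_F\lesssim_P\sigma/d$.

Next, $M_l\preceq t^{-1}(\lambda_i\lambda_jz_i'R_hz_j)_{i,j>k}$, so
$$E\big[\|M_l\|_F^2\mid Z_h\big]\le\frac{3(\operatorname{tr}R_h)^2}{t^2}\sum_{i>k}\lambda_i^4+\frac{\operatorname{tr}R_h^2}{t^2}\Big(\sum_{i>k}\lambda_i^2\Big)^2\lesssim_P\frac{\sigma^2}{d^2}.$$
Here we used $\lambda_i\le2\kappa q_i$ for light $i$, and $t\operatorname{tr}R_h^2\le\operatorname{tr}R_h\lesssim_P1/\kappa$.

It remains to show that $\|M\|_F^2\gtrsim_Ps_2^2/d^3$. If $m\le8d$, this follows from $\|M\|_F^2\ge(\operatorname{tr}M)^2/m$.

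If $m>8d$, then $k\ge m/2\ge s_2/2$. Given $\varepsilon$, the diagonal bounds and (F2) provide $\eta$ such that $\operatorname{tr}M_h\ge2\eta k/d$ with probability at least $1-\varepsilon$. Take $r=\lceil Ld\rceil$, where $L=\max\{16,10/(\varepsilon\eta)\}$. By Lemma 2, with probability at least $1-\varepsilon$ the eigenvalues of $M_h$ beyond the first $r$ sum to at most $\eta k/d$. On both events the first $r$ sum to at least $\eta k/d$, so $\|M_h\|_F^2\ge\eta^2k^2/(rd^2)$. ∎

### A.4 The two equivalences in Theorem 1

**Lemma 3.** *Let $\xi\sim N(0,V)$ in finite dimension, with $V\ne0$. Let $\pi$ be the total variation distance between the laws of $|\xi+b|^2$ and $|\xi|^2$, and let $x=|b|^2/\|V\|_F$. Along any sequence of pairs $(V,b)$, we have $\pi\to0$ if and only if $x\to0$, and $\pi\to1$ if and only if $x\to\infty$.*

*Proof.* Normalize $\|V\|_F=1$ and set $U_b=|\xi+b|^2-\operatorname{tr}V$. Then
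$$EU_b=x,\qquad\operatorname{Var}U_b=2+4b'Vb\le2+4x.\tag{9}$$
If $x\to\infty$, Chebyshev's inequality gives $\pi\to1$. The Cauchy–Schwarz inequality gives $x^2\le2\pi(EU_b^2+EU_0^2)\le2\pi(x+2)^2$, so $\pi\to0$ forces $x\to0$.

Suppose that $x$ is bounded. Pass to a subsequence along which $\|V\|$, $x$, and the laws of $U_b$ and $U_0$ converge. If $\|V\|\to0$, both limits are normal with variance two, by Lyapunov's theorem. Otherwise, the leading coordinate shows that each limit has an independent summand that is the square of a nondegenerate normal variable.

In either case, both limits have densities that are positive almost everywhere on some right half-line. They are therefore not mutually singular. For Gaussian polynomials of bounded degree, convergence in law to a nonconstant limit implies convergence in total variation (Nourdin and Poly, 2013). So $\pi$ converges to a number below one. If $x\to0$, then $U_b-U_0\to0$ in $L^2$, the limits coincide, and $\pi\to0$. ∎

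Conditionally on $G$, we have $T^2/m=|\xi+b|^2$, with $b=\sqrt nA^{-1}G'\mu$ and $V=A^{-1}G'\Sigma GA^{-1}$. The operators $V$ and $M$ have the same nonzero eigenvalues, and the conditional law depends on $G$ only through $S$. Since the law of $S$ does not depend on $\mu$, it follows that $\Pi=E\pi$.

Propositions 1 and 2 give $x\asymp_P\Theta$. By Lemma 3, $\Theta\to0$ implies $\Pi\to0$, and $\Theta\to\infty$ implies $\Pi\to1$. If $\Theta$ stays in a compact subset of $(0,\infty)$, then $x$ lies in another such set with probability at least $1/2$. In that case $\Pi$ stays away from zero and one. Passing to subsequences proves both equivalences.

### A.5 A fixed critical value attains the boundary

By (9) and Propositions 1 and 2, it suffices to find deterministic numbers $c$ such that
$$\operatorname{tr}M=c+O_P(\sigma/d).\tag{10}$$
Indeed, $(T^2/m-c)d/\sigma$ is then tight under $H_0$, and tends to infinity in probability when $\Theta\to\infty$.

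We may argue along subsequences. If $d$ is bounded, Proposition 2 gives (10) with $c=0$. So assume that $d\to\infty$.

**Lemma 4.** *If $d\to\infty$, then $\tau=\operatorname{tr}A^{-1}$ equals a deterministic number plus $O_P(t^{-1}\sqrt{s_2/m})$.*

*Proof.* Let $\Phi(x)=\sum\lambda_ix/(1+\lambda_ix)$. Then $\Phi(1/\kappa)=m-\frac12$, and $\Phi'\ge t/4$ on $[0,2/\kappa]$. For $d\ge4$, the solution of $\Phi(\bar\tau)=m$ thus lies in $[1/\kappa,3/(2\kappa)]$. Let $\psi(x)$ be $x-\bar\tau$ clipped to $[-1/(2\kappa),1/(2\kappa)]$. Then $\psi\,(\Phi-m)\ge t\psi^2/4$.

Put
$$h_i=\lambda_iz_i'A^{-1}z_i,\qquad a_i=\frac{\lambda_i^2z_i'A^{-2}z_i}{1+\lambda_i\tau},\qquad c_i=\frac{\lambda_i^2z_i'A^{-3}z_i}{1+\lambda_i\tau}.$$
We have $h_i\le1$, $\sum h_i=m$, $a:=\sum a_i\le1$, and $c_i\le\|A^{-1}\|a_i\le\tau a_i$.

For large $d$, (3) gives $p>m$, so $A$ remains invertible when one row is deleted. We can therefore integrate by parts in $z_i$, using the vector field $\lambda_i\psi(\tau)A^{-1}z_i/(1+\lambda_i\tau)$ and the identities
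$$\nabla_{z_i}\tau=-2\lambda_iA^{-2}z_i,\qquad\operatorname{div}_{z_i}(A^{-1}z_i)=\tau(1-h_i)-\lambda_iz_i'A^{-2}z_i.$$
The result is
$$E\Big[\psi(\tau)\Big(\frac{\lambda_i\tau}{1+\lambda_i\tau}-h_i\Big)\Big]=E\Big[\psi(\tau)\Big(a_i-\frac{2\lambda_ic_i}{1+\lambda_i\tau}\Big)+2\psi'(\tau)c_i\Big].$$
Summing over $i$ gives
$$\tfrac t4E\psi(\tau)^2\le E\big[|\psi(\tau)|\,a\big]+2E\big[a\|A^{-1}\|\big].\tag{11}$$

We claim that $(Ea^2)^{1/2}\le Cs_2/m$. This is clear if $s_2\ge m/8$. Otherwise $k\le4s_2<m/2$ and $d\ge3m/8$. Restricting $A$ to the kernel of $Z_h$ gives $\tau\ge(m-k)^2/\operatorname{tr}A_l$. Since $a_i\le\|A^{-1}\|/\tau$, we obtain
$$a\le\frac{4k}{m^2}\|A^{-1}\|\operatorname{tr}A_l+\|A^{-1}\|^2\sum_{i>k}\lambda_i^2|z_i|^2.$$
The $L^4$ norms of $\operatorname{tr}A_l$ and of the last sum are at most $Cmt$ and $Cm\kappa^2s_2$. Hölder's inequality and Lemma 1(a) prove the claim.

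Now (11) gives $E\psi(\tau)^2\le Cs_2/(mt^2)=o(\kappa^{-2})$. The clipping is therefore inactive with probability tending to one. ∎

To prove (10), we approximate $\operatorname{tr}M$ by a difference quotient. Put $\zeta=\kappa^{-1}\sqrt{d/(ms_2)}$ and $\tilde A=G'(I+\zeta\Sigma)^{-1}G$. This is the Gram matrix for the eigenvalues $\tilde\lambda_i=\lambda_i/(1+\zeta\lambda_i)$, and tildes will denote its parameters. By (F5),
$$u'\tilde A^{-1}u=\min\{|f|^2+\zeta\langle f,\Sigma f\rangle:G'f=u\}.$$
Let $P_0$ project onto $\ker G'$, and put $f_0=GA^{-1}u$. Taking $f=f_0$ shows that the minimum is at most $u'A^{-1}u+\zeta u'Vu$. Expanding about $f_0$ and completing the square shows that it is at least this quantity minus $\zeta^2|P_0\Sigma f_0|^2$. Summing over a basis, with $Q=\Sigma^{1/2}P_0\Sigma^{1/2}$, gives
$$0\le\operatorname{tr}M-\frac{\tilde\tau-\tau}{\zeta}\le\zeta\operatorname{tr}(QM)\le\zeta\|Q\|_F\|M\|_F.\tag{12}$$

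To bound $Q$, let $x_1$ be the first column of $G$, and let $P_1\succeq P_0$ project onto the orthogonal complement of the other columns. Then
$$V_{11}=|\Sigma^{1/2}P_1x_1|^2\,\{(A^{-1})_{11}\}^2.$$
By (F1), $|\Sigma^{1/2}P_1x_1|^2\gtrsim_P\|Q\|_F^2$. Orthogonal invariance and (F1) give
$$V_{11}\lesssim_P\frac{\operatorname{tr}M}m\lesssim_P\frac{s_2}{md},\qquad(A^{-1})_{11}\gtrsim_P\frac\tau m\gtrsim_P\frac1{m\kappa}.$$
Thus $\zeta\|Q\|_F\lesssim_P1$, and the error in (12) is $O_P(\sigma/d)$.

Finally, we compare the parameters of $A$ and $\tilde A$. Let $q_i^*=\tilde\lambda_i/(\tilde\lambda_i+\kappa)=q_i/(1+\zeta\kappa q_i)$. Both $q_i$ and $\tilde q_i$ are at least $q_i^*$, and
$$\sum(\tilde q_i-q_i^*)=\sum(q_i-q_i^*)\le\zeta\kappa s_2\le\sqrt d.$$
Hence $\tilde d/d\to1$. Summing the identity $\tilde q_i-q_i^*=(1-\tilde\kappa/\kappa)\tilde q_i(1-q_i^*)$ gives $\tilde\kappa/\kappa\to1$, so eventually $\tilde s_2\le4s_2$.

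Apply Lemma 4 to both matrices. The difference quotient in (12) equals a deterministic number plus
$$O_P\big(\zeta^{-1}t^{-1}\sqrt{s_2/m}\big)=O_P(s_2/d^{3/2})=O_P(\sigma/d).$$
This proves (10) and completes the proof of Theorem 1. ∎

### A.6 Proofs of the corollaries

Define
$$F(x)=\sum_i\frac{\lambda_i}{\lambda_i+x},\qquad d(x)=-xF'(x)=\sum_i\frac{\lambda_ix}{(\lambda_i+x)^2}.$$
The sum in Corollary 1(a) lies between $d(x)$ and $4d(x)$. Since $q(1-q)$ is 1-Lipschitz on $[0,1]$,
$$|d(x)-d(y)|\le|F(x)-F(y)|.\tag{13}$$
As $n\to\infty$, we have $\kappa\downarrow0$ and $\Delta(\mu)\uparrow\|\mu\|_\Sigma^2$.

*Proof of Corollary 1.* By (13), condition (a) is equivalent to $d=d(\kappa)\to\infty$. Since $\sigma^2\le n+n^2/d$, it implies $\Theta\to\infty$ for every $\mu\ne0$, which gives (b). Letting the level be arbitrarily small shows that (b) implies (c).

If (a) fails, $d$ is bounded along a subsequence. There $s_2=n-\frac32-d\sim n$, so $\Theta\le n\sqrt d\,\|\mu\|_\Sigma^2/s_2$ is bounded whenever $\|\mu\|_\Sigma<\infty$. Thus (c) fails.

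Under exponential decay, $F(x)=\int_x^\infty d(y)\,dy/y$ is $O(\log(1/x))$. This rules out $d(x)\to\infty$. ∎

*Proof of Corollary 2.* In case (a), $\Theta=O\{n/(s_2\log^2n)\}$. Suppose that $\liminf\Theta>0$. Then $s_2=O(n/\log^2n)$, and (13) gives $F(x)-d(x)=O\{F(x)/\log^2F(x)\}$ as $x\downarrow0$. Regarding $x$ as a function of $F$,
$$\frac{\mathrm d}{\mathrm dF}\log(xF)=\frac1F-\frac1{d(x)}=O\Big(\frac1{F\log^2F}\Big).$$
This is integrable at infinity, so $xF(x)$ has a positive limit. But $xF(x)=\sum\lambda_ix/(\lambda_i+x)\to0$, because $\Sigma$ has finite trace. Hence $\liminf\Theta=0$, and Theorem 1 applies.

In case (b), comparison with integrals gives $\kappa\asymp n^{-a}$ and $d\asymp s_2\asymp s_4\asymp n$. Thus $\sigma\asymp\sqrt n$.

In case (c), at $x=\exp(-j^\gamma)$ we have $d(x)\asymp\sum_ie^{-|i^\gamma-j^\gamma|}\asymp j^{1-\gamma}$ and $F(x)=j+O(j^{1-\gamma})$. Thus $d\asymp n^{1-\gamma}$, $s_2\sim n$, and $\sigma\asymp n/\sqrt d$. ∎

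### A.7 Proof of Theorem 2

Put $\theta_i=\mu_i/\sqrt{\lambda_i}$ and $y_i=\lambda_i^{-1/2}(\langle X_j,e_i\rangle)_{j\le n}$. These vectors are independent, with $y_i\sim N(\theta_i\mathbf 1,I_n)$. Let $v$ be a unit normal to $y_1,\dots,y_m$, with a random sign.

For a sign vector $\epsilon$, complete $\epsilon/\sqrt n$ to an orthonormal basis by the columns of an $n\times m$ matrix $O$. In this proof, put
$$z_i=O'y_i,\qquad u_i=\epsilon'y_i/\sqrt n,\qquad A=\sum\lambda_iz_iz_i'.$$
The statistic for the sample $(\epsilon_jX_j)$ is $T_\epsilon^2=m|\beta|^2$, where $\beta=A^{-1}\sum\lambda_iz_iu_i$.

Let $\beta_*$ solve $z_i'\beta_*=u_i$ for $i\le m$. Then $\epsilon/\sqrt n-O\beta_*$ is parallel to $v$, so
$$1+|\beta_*|^2=n/(\epsilon'v)^2.\tag{14}$$
Since $\beta-\beta_*=A^{-1}\sum_{i>m}\lambda_iz_i(u_i-z_i'\beta_*)$, we also have
$$\frac{|\beta-\beta_*|^2}{1+|\beta_*|^2}\le\|A^{-1}\|\sum_{i>m}\lambda_i(v'y_i)^2.\tag{15}$$

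First take $\epsilon=\mathbf 1$. The $z_i$ are then standard normal and independent of $u_i\sim N(\sqrt n\theta_i,1)$. By (F3), $|\beta_*|^2$ has the law of $\sum_{i\le m}u_i^2$ divided by an independent $\chi^2(1)$ variable. Hence (14) gives
$$(\mathbf 1'v)^2\Rightarrow\chi^2(1)/(1+\delta^2).\tag{16}$$
For $i>m$, $E[(v'y_i)^2\mid v]\le1+\delta^2(\mathbf 1'v)^2$. The sum in (15) is therefore $O_P(\lambda_{m+1})$.

Now take any $\epsilon$. For $i\le m$, let $r_i$ be the distance of $z_i$ from the span of the other vectors among $z_1,\dots,z_m$. Then $\|A^{-1}\|\le\sum_{i\le m}\lambda_i^{-1}r_i^{-2}$. Given those other vectors, $r_i$ is the absolute value of a normal variable with variance one, so $Er_i^{-2/3}\le C$. Consequently
$$E\|A^{-1}\|^{1/3}\le C\sum_{i\le m}\lambda_i^{-1/3}=O(\lambda_m^{-1/3}).$$
The right side of (15) is thus $O_P(\lambda_{m+1}/\lambda_m)=o_P(1)$, with a probability bound that does not depend on $\epsilon$.

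Both for $\epsilon=\mathbf 1$ and for an independent uniform sign vector, $\epsilon'v=O_P(1)$. Equations (14) and (15) then give
$$n^2/T_\epsilon^2=(\epsilon'v)^2+o_P(1).\tag{17}$$
Together with (16), this proves the limit law. The case $\delta=0$ identifies the null quantile, and the limiting power of the exactly calibrated test follows.

The law of $v$ is invariant under orthogonal maps fixing $\mathbf 1$, so $\max_j|v_j|\to0$ in probability. By the Berry–Esseen theorem, the conditional law of $\epsilon'v$ given the data converges to $N(0,1)$ in probability. Let $F_1$ be the $\chi^2(1)$ distribution function. By (17), the sign-flip $p$-value is
$$P_\epsilon(T_\epsilon^2\ge T^2)=F_1\big((\mathbf 1'v)^2\big)+o_P(1).$$
Equation (16) now gives the same limiting power. The bound $\alpha\sqrt{1+\delta^2}$ follows from the concavity of $x\mapsto F_1(x^2)$ on $[0,\infty)$. ∎
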